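# How Much Does LASSO Gain from a Larger Factor Zoo?

Claude

*Autonomous unpublished manuscript*

**Abstract**

As the list of published risk factors has grown, the small model that LASSO selects from it has fitted the cross section better. This has been read as evidence that newer factors are better. We ask what LASSO delivers when they are not, so that all factors are independent draws from one Gaussian distribution with general covariance across test assets. Under regularity conditions, the annihilator matrix of every $s$-factor model on the LASSO path equals that of $s$ unselected factors minus one explicit rank-one matrix, up to a relative error $s^{-1/2+\varepsilon}$ in quadratic forms. One formula covers zoos slightly larger than the model and zoos of exponential size. The cross-sectional $R^2$ rises with the zoo, but only to a ceiling that is generally below one. With power-law spectra, $s$ selected factors are never worth more than a fixed multiple of $s$ unselected ones, even when the zoo contains a single factor that prices almost perfectly.

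Key words: Factor Zoo, Post-LASSO, Cross-Sectional $R^2$, Deterministic Equivalent, Kac–Rice Formula.

## 1 Introduction

Feng, Giglio, and Xiu (2017), henceforth FGX, select pricing factors by a cross-sectional LASSO and refit them by least squares. In a recursive exercise, they hold the sample fixed and let the pool of candidates grow with the literature. Between 1994 and 2016 the pool grows from about 20 factors to over 100, and the selected model from 10 factors to 18. The cross-sectional $R^2$ rises from about 50% to about 75%. They conclude that research has been finding better factors.

A benchmark is needed to assess this conclusion. How would the fit of the selected model evolve if each new factor came from the same distribution as the old ones? A wider search should improve the fit by itself, and one might expect a large enough zoo to deliver any $R^2$.

This paper computes the benchmark, and finds that this expectation is wrong for LASSO. However large the zoo, the $s$ selected factors act like $s$ unselected factors together with one extra regressor, the ridge fit of average returns. The size of the zoo determines only how freely that regressor can be used.

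Some increase in $R^2$ is therefore mechanical. In an illustrative calibration, a zoo without progress produces an increase as large as the one FGX report. At a given model size, however, the mechanical gain is bounded. In the same calibration a selected factor is worth 1.65 unselected factors when the zoo is twice the size of the model, and never more than three.

Our analysis draws on three lines of work. In asset pricing, Lewellen et al. (2010) show that randomly generated factors can attain a high cross-sectional $R^2$. Harvey and Liu (2021) correct for factor search by the bootstrap, and Kozak et al. (2020) question whether the discount factor is sparse. None of these papers derives the fit of a model selected by LASSO.

For unselected regressors, the ridge formula that is our baseline is due to Dereziński et al. (2020). For selected regressors, the closest work is Nakanishi-Ohno et al. (2016). They use the non-rigorous replica method to compute the refitted LASSO error for an isotropic dictionary with proportional dimensions, and find that it vanishes as the dictionary grows. Our theorem proves their formula as a special case. It also shows that the vanishing is exceptional, because it requires the target to be an eigenvector of the covariance matrix.

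Rigorous mean-field descriptions of the LASSO coefficients are given by Bayati and Montanari (2012), Miolane and Montanari (2021), and Celentano et al. (2023); see also Lecué and Shang (2026) for sharp estimation rates. We describe the span of the selected regressors, allow ill-conditioned dependence across observations, and do not require proportional dimensions. Our tool is the Kac–Rice formula (Azaïs and Wschebor, 2009), which Taylor et al. (2016) apply to the first LASSO knot and Asgari et al. (2025) to empirical risk minimizers. Counting LASSO configurations by their expectation is close in spirit to the face counts of Donoho (2006).

Section 2 states the model and the results. Section 3 works out the power-law case and returns to the recursive exercise. Section 4 discusses scope. Assumptions and proofs are in the appendix.

## 2 Methodology

### 2.1 Model Setup

Let $\mu\in\mathbb R^n$ be the vector of average returns, and let $c_j\in\mathbb R^n$ be the vector of covariances between returns and factor $j$. Write $C=(c_1:\dots:c_p)$. The first selection step of FGX, their equation (7), solves

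$$\min_\lambda\ \tfrac12\|\mu-C\lambda\|^2+\tau\|\lambda\|_1. \tag{1}$$

An unpenalized zero-beta rate is handled by projecting all vectors off the constant.

Let $\mathcal L_s$ be the collection of supports of size $s$ that occur in (1) for some $\tau>0$. For a set $S$ of factors, let $\mathbb M_S$ be the projection onto the orthogonal complement of $\{c_j:j\in S\}$. The refitted model has pricing error $\mathcal E(S)=\mu^\intercal\mathbb M_S\mu$ and cross-sectional $R^2$ equal to $1-\mathcal E(S)/\|\mu\|^2$.

We model the absence of progress by taking $\mu$ fixed and

$$c_1,\dots,c_p\ \text{ independent }\ \mathcal N(0,\Omega). \tag{2}$$

For example, suppose each factor combines a common set of base series, using Gaussian weights drawn independently of the data. Conditional on the data, the sample covariances then satisfy (2) exactly, whatever the length of the time series. We take $\Omega$ positive definite. Otherwise one restricts to its range, which changes every pricing error by the same constant.

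### 2.2 Challenges with Standard Arguments

Under (2), no small set of factors is the true model, so there is no sparse truth to recover. A union bound over all $\binom ps$ subsets cannot distinguish LASSO from an exhaustive search. Mean-field approximations of the LASSO residual do not directly determine $\mathbb M_S$ either. That matrix is the derivative of the residual with respect to $\mu$, and it jumps whenever a factor enters or leaves. We therefore work with the law of the selected columns themselves.

### 2.3 The Fit of the Selected Model

Define the ridge matrices and their degrees of freedom by

$$Q_t=(\mathbb I+t\Omega)^{-1},\qquad A_t=\mathbb I-Q_t,\qquad d(t)=\operatorname{Tr}A_t.$$

For $s<n$, let $t_s$ solve $d(t_s)=s$, and write $Q=Q_{t_s}$ and $A=A_{t_s}$. Set

$$F_j=\mu^\intercal QA^j\mu,\qquad \kappa_j=s^{-1}\operatorname{Tr}A^j .$$

For $s$ factors chosen without looking at the data, $\mathbb M_S$ behaves like $Q$, and the pricing error is close to $F_0$ (Lemma 1).

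The size of the zoo enters through the normal critical value $z$ defined by $2\bar\Phi(z)=s/p$, where $\bar\Phi$ is the standard normal upper tail and $\phi$ its density. Put

$$\chi=\frac{z\phi(z)}{\bar\Phi(z)},\qquad \eta=1+z^2-\chi,\qquad \Delta=\frac{\eta(\kappa_3-\kappa_2^2)+(1-\kappa_2)^2/\chi}{1-\eta\kappa_2}. \tag{3}$$

The assumptions, stated in Appendix A.2, allow any $p$ between $(1+1/K)s$ and $\exp(s^K)$, for a constant $K$. They place no upper bound on $n$ or on the condition number of $\Omega$.

**Theorem 1.** *Suppose (2) and Assumptions A.1–A.3 hold, and let*

$$\bar{\mathbb M}=Q-\frac{QA\mu\,\mu^\intercal AQ}{F_2+\Delta F_1}.$$

*For all $\varepsilon,D>0$ there is $s_0=s_0(K,\varepsilon,D)$ such that, for $s\ge s_0$ and every fixed $x\in\mathbb R^n$,*

$$\mathrm P\Big(\big|x^\intercal\mathbb M_Sx-x^\intercal\bar{\mathbb M}x\big|\le s^{-1/2+\varepsilon}\,x^\intercal Qx\ \text{ for all }S\in\mathcal L_s\Big)\ge1-s^{-D}.$$

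*In particular, with this probability every $S\in\mathcal L_s$ satisfies*

$$\Big|\mathcal E(S)-\Big(F_0-\frac{F_1^2}{F_2+\Delta F_1}\Big)\Big|\le s^{-1/2+\varepsilon}F_0. \tag{4}$$

The failure probabilities are summable over $s$. The theorem thus also covers a penalty chosen by cross-validation or BIC, provided the resulting size is large and satisfies the assumptions.

To interpret the result, note that

$$x^\intercal\bar{\mathbb M}x=\min_{c\in\mathbb R}\big\{(x-cA\mu)^\intercal Q(x-cA\mu)+\Delta F_1c^2\big\}.$$

Selection contributes the single regressor $A\mu$, at a cost governed by $\Delta$.

The quantity $\eta$ is the mean squared overshoot of a standard normal beyond $z$. It decreases in $z$, while $\chi$ increases. Also $\kappa_3\ge\kappa_2^2$ by Cauchy–Schwarz, since $\kappa_1=1$. Hence $\Delta$ is positive and decreasing in $p$. It vanishes at the rate $1/\log(p/s)$, because $\eta\sim2/z^2$ and $\chi\sim z^2$.

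The benchmark in (4) therefore decreases to the floor

$$F_0-F_1^2/F_2. \tag{5}$$

By Cauchy–Schwarz again, this floor is zero if and only if $\mu$ is an eigenvector of $\Omega$.

The isotropic case is such an exception. With $\Omega=\mathbb I$ and $s/n=r$, the benchmark is

$$\frac{\mathcal E(S)}{\|\mu\|^2}\approx\frac{(1-r)\Delta}{r+\Delta},\qquad \Delta=\frac{(1-r)^2}{\chi(1-\eta r)}.$$

This is the value to which equations (35), (43), and (44) of Nakanishi-Ohno et al. (2016) reduce.

By polarization, Theorem 1 also applies to bilinear forms. For a new factor whose covariance vector $c_g$ is independent of the zoo, it gives both parts of the single-selection estimator $c_g^\intercal\mathbb M_S\mu/c_g^\intercal\mathbb M_Sc_g$. With $c_g$ in place of $\mu$, it describes the second selection step of FGX.

### 2.4 The Law of the Selected Factors

Theorem 1 rests on an identity that holds in finite samples. Write $v=\Omega^{1/2}\mu$ and $x_j=\Omega^{-1/2}c_j$, and let $\iota$ be the vector of $k$ ones.

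A *knot of order $k$* is a choice of $k$ factors with signs, one of them marked, with the following property. Let $X$ collect the signed vectors $x_j$, with the marked one last and the others in order of index. Then for some $b\in(0,\infty)^{k-1}\times\{0\}$ and $\tau>0$, the vector $u=v-\Omega Xb$ satisfies

$$X^\intercal u=\tau\iota,\qquad |x_i^\intercal u|\le\tau\ \text{ for all other factors }i. \tag{6}$$

These are the optimality conditions of (1) when the marked factor enters or leaves. Let $J(X)$ be the absolute determinant of $X^\intercal\Omega X$ after its last column is replaced by $\iota$.

We compare knots with the following construction. Take $t,y>0$, a vector $a\in(0,\infty)^{k-1}\times\{0\}$, and a standard Gaussian $n\times k$ matrix $G$. Put

$$\alpha=\|a\|,\qquad e=a/\alpha,\qquad g=Ge,\qquad q_t=Q_tv/\|Q_tv\|.$$

Define $\nu>0$, a unit vector $\theta$, a scalar $m$, and a matrix $X$ by

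$$\nu\theta=yq_t-A_tg,\qquad m=\frac{g^\intercal\theta+\nu}{\iota^\intercal e},\qquad X=m\theta\iota^\intercal+(\mathbb I-\theta\theta^\intercal)G. \tag{7}$$

With $\phi$ denoting the standard normal density in any dimension, let

$$\pi(m,a)=k\binom pk2^k\phi(m\iota+a)\,(1-2\bar\Phi(m))^{p-k}\,1_{\{m>0\}}.$$

This is the joint density of the $k$th largest of $p$ independent absolute standard normals and of the $k-1$ overshoots above it, listed in random order.

**Theorem 2.** *Suppose (2) holds, $\mu\ne0$, and $2\le k\le n\wedge p$. Let $f,\psi\ge0$ be measurable, and let $\psi$ have mean one under the Gamma distribution with shape $k$ and unit scale. Then*

$$\mathrm E\sum_{\text{knots of order }k}f(X)=\iiint\frac{t^{k-1}\det Q_t}{(k-1)!}\ \mathrm E\Big[\pi(m,a)\,\frac{\alpha\nu(\alpha+\nu)}{\iota^\intercal e}\,\psi(\alpha\nu)J(X)f(X)\Big]\,da\,\frac{dy}y\,\frac{dt}t,$$

*where $X$ on the right is given by (7).*

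In (7), the selected factors are unselected Gaussian factors altered in one common direction $\theta$. The large number $\binom pk$ has been absorbed into the probability density $\pi$, which is why Theorem 1 is uniform in the size of the zoo.

## 3 Implications for the Factor Zoo

### 3.1 Power-Law Spectra

Let $\omega_i$ be the eigenvalues of $\Omega$, and let $\mu_i$ be the coordinates of $\mu$ in its eigenbasis.

**Corollary 1.** *Suppose $\omega_i$ and $\mu_i$ are the first $n$ terms of fixed sequences with $\omega_i\sim K_1i^{-\gamma}$ and $\mu_i^2\sim K_2i^{-1-\beta}$, where $\gamma>1$ and $0<\beta<\gamma$. Let $s\to\infty$ and $n/s\to\infty$ under Assumption A.1. Then, uniformly over $S\in\mathcal L_s$,*

$$\frac{\mathcal E(S)}{\mathcal E(\{1,\dots,s\})}=\frac{\gamma-\beta+\Lambda}{\gamma+\beta+\Lambda}+o_p(1),\qquad \Lambda=\frac{(\gamma-1)\eta+2/\chi}{\gamma-(\gamma-1)\eta}.$$

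*Moreover, $s^\beta\mathcal E(\{1,\dots,s\})$ converges in probability to a positive constant.*

A selected factor is thus worth at most $\{(\gamma+\beta)/(\gamma-\beta)\}^{1/\beta}$ unselected ones.

This limit comes from LASSO rather than from the zoo. To see this, take $n=s^2$ and $p=\lceil\exp(n^2)\rceil$, which the corollary allows. A spherical cap of radius $\epsilon\le1$ has measure at least $(\epsilon/3)^n$. With probability tending to one, the direction of some $x_j$ is therefore within $\exp(-n/2)$ of that of $\Omega^{-1/2}\mu$. That factor alone has pricing error $O(n^\gamma\exp(-n))$. Every model in $\mathcal L_s$ has error of order $s^{-\beta}$, so none of them contains it.

### 3.2 Does a Rising $R^2$ Indicate Progress?

Table 1 evaluates the corollary at $\gamma=2$ and $\beta=1$. In this case average returns have the same spectral profile as the covariances of a typical factor.

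**Table 1: The Gain from Selection without Progress**

| $p/s$ | 2 | 6 | 10 | 100 | 1000 | $\infty$ |
|---|---|---|---|---|---|---|
| Error relative to $s$ unselected factors | 0.61 | 0.46 | 0.43 | 0.38 | 0.37 | 0.33 |
| Unselected factors per selected factor | 1.65 | 2.17 | 2.30 | 2.60 | 2.72 | 3.00 |

In the recursive exercise of FGX, $s$ moves from 10 to 18, and $p/s$ from about 2 to about 6. The benchmark multiplies the unexplained share by $(10/18)(0.46/0.61)\approx0.42$. An $R^2$ of 50% would become about 79% with no improvement in the factors. Conversely, starting from 75% at $p/s=6$, further growth of the zoo could raise the $R^2$ of an 18-factor model only to about 82%.

These numbers are illustrative. The exponents are not estimated, and 10 to 18 factors is a small size for an asymptotic formula. They suggest that the reported increase needs a benchmark before it can be read as progress. They do not show that there was none.

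## 4 Conclusion

In a Gaussian zoo without progress, LASSO selection changes the annihilator of the model by a rank-one term. The resulting gain in fit has a closed form, increases with the zoo, and stops at the floor (5). A fit beyond this benchmark is evidence against the model (2), whereas a rising fit alone is not.

The proofs use Gaussianity and the unweighted penalty in (1). They do not cover the factor-specific penalty weights that FGX use in their application. They also treat the two steps of double selection separately, and leave open the annihilator of the union of the two selected sets.

## References

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3:224–294.

Asgari, K., Montanari, A., and Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. Preprint.

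Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory*, 58:1997–2017.

Celentano, M., Montanari, A., and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Annals of Statistics*, 51:2194–2220.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.

Donoho, D. L. (2006). High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. *Discrete and Computational Geometry*, 35:617–652.

Feng, G., Giglio, S., and Xiu, D. (2017). Taming the factor zoo. Working paper, April 4. Revised version in *Journal of Finance*, 75(3), 2020.

Harvey, C. R. and Liu, Y. (2021). Lucky factors. *Journal of Financial Economics*, 141:413–435.

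Kozak, S., Nagel, S., and Santosh, S. (2020). Shrinking the cross-section. *Journal of Financial Economics*, 135:271–292.

Lecué, G. and Shang, Z. (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

Lewellen, J., Nagel, S., and Shanken, J. (2010). A skeptical appraisal of asset pricing tests. *Journal of Financial Economics*, 96:175–194.

Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics*, 49:2313–2335.

Nakanishi-Ohno, Y., Obuchi, T., Okada, M., and Kabashima, Y. (2016). Sparse approximation based on a random overcomplete basis. *Journal of Statistical Mechanics*. Equation numbers refer to arXiv:1510.02189.

Taylor, J. E., Loftus, J. R., and Tibshirani, R. J. (2016). Inference in adaptive regression via the Kac–Rice formula. *Annals of Statistics*, 44:743–770.

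## Appendix A Technical Details

### A.1 Notation

We write $\mathbb M_B$ for the annihilator of the columns of a matrix $B$, and $\mathcal S_j(B)$ for the $j$th elementary symmetric polynomial of the eigenvalues of a square matrix $B$.

Fix $\varepsilon\in(0,1/4)$ and put $\delta=s^{-1/2+\varepsilon}$. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $K$ and $\varepsilon$, and $s$ is large. A quantity is *negligible* if, for every $D$, it is at most $s^{-D}$ once $s\ge s_0(K,\varepsilon,D)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

### A.2 Technical Assumptions

Let $K>2$ be a constant.

**Assumption A.1** (Size of the Zoo)**.** $(1+1/K)s\le p\le\exp(s^K)$.

**Assumption A.2** (Spectrum)**.** $\kappa_2\le1-1/K$ and $t_s\operatorname{Tr}\Omega\le s^K$.

The first condition rules out a spectrum that $s$ factors essentially exhaust. Since $\kappa_2\ge s/n$, it also gives $n\ge s+1$.

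**Assumption A.3** (Average Returns)**.** $\mu\neq0$ and $1/K\le F_2/F_1\le1-1/K$.

The ratio $F_2/F_1$ is a weighted mean of the eigenvalues of $A$, so it always lies in $(0,1)$. The assumption keeps it away from the endpoints.

Rescaling $\Omega$ does not change $\mathcal L_s$, so in the proofs of Theorem 1 and the lemmas we set $t_s=1$. We have

$$td'(t)=\operatorname{Tr}(A_tQ_t),\qquad A_tQ_t\succeq(t\wedge t^{-1})AQ,\qquad \operatorname{Tr}(AQ)\ge s/K. \tag{A.1}$$

Consequently,

$$|d(t)-s|\gtrsim\delta s\quad\text{whenever }|t-1|\ge\delta/2. \tag{A.2}$$

### A.3 Proof of Main Theorems

*Proof of Theorem 1.* Normalize $x^\intercal Qx=1$. Since $\varepsilon$ is arbitrary, an error of $O(\delta)$ suffices.

By Lemmas 3 and 4, it is enough to work with the construction (7). Fix $k\in\{s,s+1\}$, $|t-1|\le\delta$, and $y>0$. Draw $(\widetilde m,a)$ from $\pi$, independently of $G$. Let $\mathbb M$ annihilate the first $s$ columns of $\Omega^{1/2}X$. We must show that $x^\intercal\mathbb Mx=x^\intercal\bar{\mathbb M}x+O(\delta)$ on the event

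$$m>0,\qquad 0\le\widetilde m-m\le1/k,\qquad|\alpha\nu-k|\le2\sqrt k, \tag{A.3}$$

outside a set of negligible probability, uniformly in $t$ and $y$. All estimates below hold in this sense.

*Step 1: The selected span.* View $\mathbb R^s$ as the first $s$ coordinates of $\mathbb R^k$, and note that it contains $e$. Let $\widetilde e\in\mathbb R^s$ be the unit vector along the component of $(1,\dots,1)\in\mathbb R^s$ orthogonal to $e$, and put $\widetilde g=G\widetilde e$. Write $\varsigma^2=z^2\eta-(1-\eta)^2$. Lemma 2 and (A.3) give

$$\nu=\sqrt{s/\eta}\,(1+O(\delta)),\qquad m\,\iota^\intercal\widetilde e=m\sqrt{s-(\iota^\intercal e)^2}=\varsigma\sqrt{s/\eta}\,(1+O(\delta)). \tag{A.4}$$

Define

$$w_0=\Omega^{1/2}\theta,\qquad w_1=\Omega^{1/2}g/\sqrt s,\qquad w_2=\Omega^{1/2}\widetilde g/\sqrt s.$$

By (7), $Xe=\nu\theta+g$ and $X\widetilde e=(m\iota^\intercal\widetilde e-\theta^\intercal\widetilde g)\theta+\widetilde g$. Here $\theta^\intercal\widetilde g=O(\delta\sqrt s)$, because $\widetilde g$ is independent of $\theta$. Hence $\Omega^{1/2}Xe$ and $\Omega^{1/2}X\widetilde e$ span the same plane $\mathcal P$ as

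$$\zeta_1=w_0+\sqrt\eta\,(1+O(\delta))\,w_1,\qquad \zeta_2=w_0+\frac{\sqrt\eta}\varsigma(1+O(\delta))\,w_2. \tag{A.5}$$

The remaining $s-2$ orthonormal directions of $\mathbb R^s$ are orthogonal to $\iota$. Given $(\widetilde m,a,g,\widetilde g)$, their images under $\Omega^{1/2}X$ are independent $\mathcal N(0,\Omega-w_0w_0^\intercal)$ vectors. Lemma 1, applied to the span of $x$ and $\mathcal P$, yields

$$x^\intercal\mathbb Mx=(1+O(\delta))\min_{\zeta\in\mathcal P}(x-\zeta)^\intercal\widetilde Q(x-\zeta), \tag{A.6}$$

where

$$\widetilde Q=(\mathbb I+\Omega-w_0w_0^\intercal)^{-1}=Q+\frac{Qw_0w_0^\intercal Q}{1-w_0^\intercal Qw_0}.$$

*Step 2: Inner products.* We have $\|A^j\|\le1$ and $\operatorname{Tr}A^{2j}\le s$ for $j\ge1$. Gaussian concentration for quadratic forms gives $g^\intercal A^jg=s(\kappa_j+O(\delta))$ for $j=1,2,3$, the same for $\widetilde g$, and $g^\intercal A\widetilde g=O(\delta s)$. Any fixed linear form in $g$ or $\widetilde g$ with bounded norm is $O(\delta\sqrt s)$.

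Next, $\|q_t-q_1\|=O(\delta)$ and $A_t-A=(t-1)Q_tA$. By (7) and (A.4), $y/\nu=O(1)$ and

$$\theta=(y/\nu)\,q_1-\sqrt{\eta/s}\,Ag+O(\delta)$$

in norm. Taking squared norms shows that $y/\nu=\rho+O(\delta)$, where $\rho^2=1-\eta\kappa_2\ge1/K$.

Now use $\Omega^{1/2}Q\Omega^{1/2}=A$ and $q_1=Q\Omega^{1/2}\mu/\sqrt{F_1}$. Up to $O(\delta)$, the Gram matrix of $(x,w_0,w_1,w_2)$ in the inner product defined by $Q$ is

$$\begin{pmatrix}1&\ell&0&0\\ \ell&B&-\sqrt\eta\,\kappa_2&0\\0&-\sqrt\eta\,\kappa_2&1&0\\0&0&0&1\end{pmatrix},\qquad \ell=\frac{\rho\,x^\intercal QA\mu}{\sqrt{F_1}},\quad B=\rho^2\frac{F_2}{F_1}+\eta\kappa_3. \tag{A.7}$$

*Step 3: Stability.* By Assumption A.3,

$$1-B=\rho^2(1-F_2/F_1)+\eta(\kappa_2-\kappa_3)\gtrsim1,$$

so $Q\preceq\widetilde Q\preceq O(1)Q$.

Consider the basis $\zeta_1,\ (\zeta_2-\zeta_1)/\sqrt\eta$ of $\mathcal P$. Its coefficients on $w_0,w_1,w_2$ are bounded and are known up to $O(\delta)$, since $\varsigma\asymp1$. Up to $O(\delta)$, the first vector has squared $Q$-norm

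$$\rho^2F_2/F_1+\eta s^{-1}\operatorname{Tr}(AQ^2)\gtrsim1.$$

To the same accuracy, the second has component $1/\varsigma$ along $w_2$, which is orthogonal to the first. This basis is therefore well conditioned, even when $\eta$ is small.

It follows that dropping the error terms in (A.5) and (A.7) changes the minimum in (A.6) by $O(\delta)$. We now drop them.

*Step 4: The minimum.* The Gram matrix of $(x,\zeta_1,\zeta_2)$ in the inner product defined by $\widetilde Q$ is

$$\frac{hh^\intercal}{1-B}+\begin{pmatrix}1&0\\0&-N\end{pmatrix},\qquad h=(\ell,\rho^2,1)^\intercal,\qquad N=\begin{pmatrix}1-\eta&1\\1&1-\eta/\varsigma^2\end{pmatrix}.$$

The minimum in (A.6) is the determinant of this matrix divided by that of its lower $2\times2$ block. By the matrix determinant lemma, it equals

$$1-\frac{\ell^2}{\vartheta-1+B},\qquad \vartheta=(\rho^2,1)N^{-1}(\rho^2,1)^\intercal.$$

The identity $\varsigma^2+1-\eta=\eta\chi$ gives $\det N=-\eta^2\chi/\varsigma^2$ and

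$$\vartheta=\frac{\varsigma^2(1-\eta\kappa_2^2)+\rho^4}{\eta\chi}=1-\eta\kappa_2^2+\frac{(1-\kappa_2)^2}\chi.$$

Thus $\vartheta-1+B=\rho^2(F_2/F_1+\Delta)$, and the minimum is

$$1-\frac{(x^\intercal QA\mu)^2}{F_2+\Delta F_1}=x^\intercal\bar{\mathbb M}x.$$

Taking $x$ proportional to $\mu$ gives (4). □

*Proof of Theorem 2.* There are $k\binom pk2^k$ choices of factors, mark, and signs. Fix one. For almost every $X$, the equation $X^\intercal u=\tau\iota$ is a nonsingular linear system in $(b_1,\dots,b_{k-1},\tau)$, with absolute determinant $J(X)$. Given $X$, the inequalities in (6) hold with probability $(1-2\bar\Phi(m))^{p-k}$, where $m=\tau/\|u\|$. The left side of the theorem is therefore

$$k\binom pk2^k\int f(X)J(X)\,\phi(X)\,(1-2\bar\Phi(m))^{p-k}\,\delta_0(X^\intercal u-\tau\iota)\,dX\,db\,d\tau. \tag{A.8}$$

Here $\delta_0(\cdot)$ denotes surface measure on the zero set divided by the normal Jacobian. By the coarea formula, it may be evaluated by solving the constraint for any $k$ coordinates and dividing by the corresponding Jacobian.

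Write $b=\sigma e$ with $\|e\|=1$, so that $db=\sigma^{k-2}d\sigma\,de$. Complete $e$ smoothly to an orthogonal matrix $(e:E)$, and write $X=\xi e^\intercal+YE^\intercal$. Then $u=v-\sigma\Omega\xi$. With $\theta=u/\|u\|$, the constraint reads

$$\xi^\intercal u=\tau\,\iota^\intercal e,\qquad Y^\intercal u=\tau E^\intercal\iota.$$

Solve it for $\tau$ and $Y^\intercal\theta$. The Jacobian is $(\iota^\intercal e)\|u\|^{k-1}>0$, and the solution has $m=\xi^\intercal\theta/\iota^\intercal e$ and $Y^\intercal\theta=mE^\intercal\iota$. Since $\phi(\xi^\intercal\theta)\phi(mE^\intercal\iota)=\phi(m\iota)$, expression (A.8) equals

$$k\binom pk2^k\int_{m>0}\frac{\phi(m\iota)(1-2\bar\Phi(m))^{p-k}}{(\iota^\intercal e)\|u\|^{k-1}}\,\frac{\phi(\xi)}{\phi(\xi^\intercal\theta)}\,\mathrm E[f(X)J(X)]\,\sigma^{k-2}\,d\xi\,d\sigma\,de. \tag{A.9}$$

In (A.9), $X=m\theta\iota^\intercal+\mathbb M_\theta(\xi e^\intercal+YE^\intercal)$ with $Y$ standard Gaussian.

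We next introduce two auxiliary variables. The map $(\alpha,\nu)\mapsto(\alpha\nu,\ \alpha-\nu+\xi^\intercal\theta)$ is a bijection from $(0,\infty)^2$ onto $(0,\infty)\times\mathbb R$, with Jacobian $\alpha+\nu$. Hence

$$1=\iint\psi(\alpha\nu)\,\frac{(\alpha\nu)^{k-1}\exp(-\alpha\nu)}{(k-1)!}\,\phi(\alpha-\nu+\xi^\intercal\theta)\,(\alpha+\nu)\,d\alpha\,d\nu.$$

Insert this into (A.9), and set $a=\alpha e$ and $g=\xi-\nu\theta$. Expanding the squares and using $\alpha\,\xi^\intercal\theta=m\,\iota^\intercal a$ gives

$$\phi(m\iota)\,\frac{\phi(\xi)}{\phi(\xi^\intercal\theta)}\,\exp(-\alpha\nu)\,\phi(\alpha-\nu+\xi^\intercal\theta)=\phi(m\iota+a)\,\phi(g).$$

Finally, change variables in the following order.

1. Replace $\nu$ by $t=\nu\sigma/\|u\|$. Then $d\nu=\nu\,dt/t$ and $\nu^{k-1}\sigma^{k-2}/\|u\|^{k-1}=t^{k-1}/\sigma$.
2. Replace $\xi$ by $g=(\mathbb I+t\Omega)\xi-tv/\sigma$. Then $d\xi=\det Q_t\,dg$.
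3. Replace $\sigma$ by $y=t\|Q_tv\|/\sigma$. Then $d\sigma/\sigma$ becomes $dy/y$, and $\nu\theta=tu/\sigma=yq_t-A_tg$.
4. Replace $(\alpha,e)$ by $a$. Then $\alpha^{k-2}d\alpha\,de=da$.

Since $\mathbb M_\theta\xi=\mathbb M_\theta g$, the matrix $X$ is that of (7) with $G=ge^\intercal+YE^\intercal$, which is standard Gaussian. Collecting the factors gives the formula. □

*Proof of Corollary 1.* Put $L=(K_1t)^{1/\gamma}$. When $L\to\infty$ and $n/L\to\infty$, dominated convergence gives

$$\operatorname{Tr}A_t^j\sim L\int_0^\infty\frac{dx}{(1+x^\gamma)^j}\quad(j\ge1),\qquad \mu^\intercal Q_tA_t^j\mu\sim K_2L^{-\beta}\int_0^\infty\frac{x^{\gamma-1-\beta}\,dx}{(1+x^\gamma)^{j+1}}\quad(j\ge0).$$

At $t=t_s$, both $L/s$ and $s^\beta F_0$ therefore have positive limits. The integrals are Beta integrals, and their ratios give

$$\kappa_2\to1-\frac1\gamma,\qquad\frac{\kappa_3}{\kappa_2}\to1-\frac1{2\gamma},\qquad\frac{F_1}{F_0}\to\frac\beta\gamma,\qquad\frac{F_2}{F_1}\to\frac{\gamma+\beta}{2\gamma}.$$

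Also $t_s\operatorname{Tr}\Omega=O(s^\gamma)$. So Assumptions A.2 and A.3 hold for large $K$, and $2\gamma\Delta=\Lambda+o(1)$. Apply (4) to the numerator and Lemma 1 to the denominator. □

### A.4 Proof of Lemmas

The first lemma is a high-probability version of the formula of Dereziński et al. (2020), under our spectral assumption.

**Lemma 1.** *Suppose Assumption A.2 holds. Let $\Sigma=\Omega-ww^\intercal\succeq0$, and let $\Gamma$ have $j$ independent $\mathcal N(0,\Sigma)$ columns, where $|j-s|\le2$. Let $\mathcal V$ be a fixed subspace of dimension at most three. Then w.o.p., uniformly in $w$ and $\mathcal V$,*

$$x^\intercal\mathbb M_\Gamma x=(1+O(\delta))\,x^\intercal(\mathbb I+\Sigma)^{-1}x\quad\text{for all }x\in\mathcal V.$$

*Proof.* We use the following form of Theorems 6.1 and 7.1 of Amelunxen et al. (2014). Let $\mathcal K$ be a closed convex cone, and let $d_{\mathcal K}=\mathrm E\operatorname{dist}(g,\mathcal K)^2$ for standard Gaussian $g$. Take $\lambda>0$. A uniformly random $j$-dimensional subspace meets $\mathcal K$ only at zero if $j\le d_{\mathcal K}-\lambda$, and meets it nontrivially if $j\ge d_{\mathcal K}+\lambda$. Each statement fails with probability at most $C_1\exp\{-C_2\lambda^2/(d_{\mathcal K}+\lambda)\}$, for absolute constants $C_1,C_2>0$.

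By polarization in a basis of $\mathcal V$ that is orthonormal for $(\mathbb I+\Sigma)^{-1}$, it suffices to treat one $x$. The component of $x$ in $\ker\Sigma$ contributes equally to both quadratic forms. We may thus restrict to the range of $\Sigma$ and assume $x\ne0$.

Put $b=\Sigma^{1/2}x$ and

$$H=t\Sigma-\frac{bb^\intercal}{b^\intercal(\mathbb I+t\Sigma)^{-1}b}.$$

The inequality $x^\intercal\mathbb M_\Gamma x\le x^\intercal(\mathbb I+t\Sigma)^{-1}x$ holds exactly when the span of $\Sigma^{-1/2}\Gamma$ contains some $\xi\ne0$ with $\xi^\intercal H\xi\le0$.

The matrix $H$ has eigenvalue $-1$, with eigenvector $(\mathbb I+t\Sigma)^{-1}b$. Its other eigenvalues $h_i$ are positive and interlace those of $t\Sigma$. In its eigenbasis, the event is that a uniformly random subspace meets

$$\mathcal K=\Big\{\xi:\ \xi_0\ge\Big(\sum_ih_i\xi_i^2\Big)^{1/2}\Big\}$$

nontrivially.

If $g_0=0$, then

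$$\operatorname{dist}(g,\mathcal K)^2=\min_\xi\sum_i\{(g_i-\xi_i)^2+h_i\xi_i^2\}=\sum_i\frac{h_ig_i^2}{1+h_i}.$$

In general the distance differs from this case by at most $|g_0|$. Interlacing twice gives $d(t)-2\le\sum_ih_i/(1+h_i)\le d(t)$. Hence $d_{\mathcal K}=d(t)+O(\sqrt s)$ for $t=1\pm\delta$.

By (A.2), we may take $\lambda\asymp\delta s$. Then w.o.p. $x^\intercal\mathbb M_\Gamma x$ lies between the values of $x^\intercal(\mathbb I+t\Sigma)^{-1}x$ at $t=1+\delta$ and $t=1-\delta$. Both are within a factor $1+O(\delta)$ of the value at $t=1$. □

**Lemma 2.** *Under Assumption A.1, we have $z\gtrsim1$, $0<\eta<1$, and $1-\eta\asymp z^2\eta\asymp\varsigma^2\asymp1$. If $(\widetilde m,a)$ has density $\pi$ and $k\in\{s,s+1\}$, then w.o.p.*

$$\frac{\widetilde m}z,\qquad\frac{z\,\iota^\intercal a}{s(1-\eta)},\qquad\frac{\|a\|^2}{s\eta}$$

*all equal $1+O(\delta)$.*

*Proof.* The bound on $z$ follows from $p\ge(1+1/K)s$. If $Z$ is standard normal conditioned on $Z>z$, then $z(Z-z)$ has density proportional to $\exp\{-x-x^2/(2z^2)\}$ on $x>0$. Its mean is $1-\eta$, its second moment is $z^2\eta$, and its variance is $\varsigma^2$.

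The parameter $z^{-2}$ stays in a compact subinterval of $[0,\infty)$. On such an interval, each moment is bounded and Lipschitz in the parameter, and the mean and variance are bounded away from zero. This proves the deterministic claims.

The variable $2\bar\Phi(\widetilde m)$ is the $k$th smallest of $p$ uniforms. By the binomial Chernoff bound, it equals $(s/p)(1+O(\delta))$ w.o.p. The elasticity $x\phi(x)/\bar\Phi(x)$ is bounded below for $x\ge z/2$, so $\widetilde m=z(1+O(\delta))$.

Given $\widetilde m$, the variables $\widetilde ma_j$, $j<k$, are independent with the density above at parameter $\widetilde m^{-2}$. Rosenthal's and Markov's inequalities show that their first two sample moments are within $\delta$ of their means w.o.p. The Lipschitz property finishes the proof. □

**Lemma 3.** *Let $2\le s<n\wedge p$. Almost surely, every $S\in\mathcal L_s$ consists of the first $s$ factors of a knot of order $s$ or $s+1$.*

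*Proof.* Suppose $S$ is the support at $\tau_0$, and let $X$ collect its signed vectors $x_j$. Put $H=X^\intercal\Omega X$ and $b(\tau)=H^{-1}(X^\intercal v-\tau\iota)$.

Consider the $\tau\ge\tau_0$ at which $b(\tau)\ge0$ and the inequalities in (6) hold. They form a closed interval, which is bounded because $\iota^\intercal b(\tau)\to-\infty$. At its right endpoint some inequality is tight.

If no coefficient vanishes there, append a tight outside factor to obtain a knot of order $s+1$. If exactly one vanishes, mark it to obtain a knot of order $s$.

Two coefficients vanish together only if a $2\times2$ minor of $H^{-1}(X^\intercal v:\iota)$ is zero. This minor is a rational function of $X$. It is not identically zero, as one sees by taking $H=\mathbb I$ and $X^\intercal v$ with distinct entries. That case therefore has probability zero. □

**Lemma 4.** *Suppose Assumptions A.1 and A.2 hold. Let $k\in\{s,s+1\}$, and let $\mathcal B$ be a Borel set of $n\times k$ matrices. Draw $(\widetilde m,a)$ from $\pi$ independently of $G$. Let $\mathcal N_{t,y}$ be the event that (A.3) holds and the matrix in (7) lies in $\mathcal B$. Then, up to a negligible additive term,*

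$$\mathrm P(\text{some knot of order $k$ has }X\in\mathcal B)\le s^{O(1)}\sup_{|t-1|\le\delta,\ y>0}\mathrm P(\mathcal N_{t,y})^{1/4}.$$

*Proof.* Apply Theorem 2 with $f=1_{\mathcal B}$ and with $\psi$ proportional to the indicator of $[k-2\sqrt k,k+2\sqrt k]$. By Chebyshev's inequality, $\psi\le4/3$.

*Step 1: Freeing the order statistic.* If $m>0$ and $0\le\widetilde m-m\le\{k(1+m)+\iota^\intercal a\}^{-1}$, then $\pi(\widetilde m,a)\ge\exp(-2)\pi(m,a)$. Averaging over this interval gives

$$\pi(m,a)\lesssim\int\{k(1+\widetilde m)+\iota^\intercal a\}\,1_{\{m>0,\ 0\le\widetilde m-m\le1/k\}}\,\pi(\widetilde m,a)\,d\widetilde m.$$

The integral over $a$ thus becomes an expectation over $(\widetilde m,a)\sim\pi$, restricted to $\mathcal N_{t,y}$.

*Step 2: The range of $y$.* Put

$$Z_1=q_t^\intercal(Q_t-A_t)g,\qquad Z_2=g^\intercal A_tQ_tg,\qquad Z_3=g^\intercal A_tg,$$

and $\bar y=|Z_1|+2\widetilde m\sqrt k+2\sqrt{Z_3}$. By (7),

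$$\nu m\,\iota^\intercal e=y^2+yZ_1-Z_2,\qquad \nu\le y+\sqrt{Z_3}.$$

Also $Z_2\le Z_3$ and $1\le\iota^\intercal e\le\sqrt k$. On $\mathcal N_{t,y}$, therefore,

$$0<y^2+yZ_1-Z_2\le\widetilde m\sqrt k\,(y+\sqrt{Z_3}).$$

This implies $Z_2/(2\bar y)\le y\le\bar y$. Hence

$$\nu\le2\bar y,\qquad\frac1y\le\frac{2\bar y(1+\bar y)^2}{Z_2}\cdot\frac1{(1+y)^2}. \tag{A.10}$$

Call a random variable *moderate* if each of its moments is at most $\{s(t\vee t^{-1})\}^{C_3}$ for large $s$, uniformly in $t$ and $y$, where $C_3$ depends on $K$ and the order of the moment. Sums and products of moderate variables are moderate.

The variables $\widetilde m$, $\alpha$, and $\iota^\intercal a$ are moderate because $\log p\le s^K$. So is $\bar y$, because $d(t)\le(1\vee t)s$.

The eigenvalues of $AQ$ lie in $[0,1]$. By (A.1) and Bernoulli's inequality,

$$\mathrm E\exp(-\lambda\,g^\intercal AQg)\le(1+2\lambda)^{-s/(2K)},\qquad\lambda\ge0.$$

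Integrating against powers of $\lambda$ bounds each negative moment of $g^\intercal AQg$. By (A.1) again, $1/Z_2$ is moderate.

*Step 3: The determinant.* Let $\Gamma=\Omega^{1/2}G$. Then

$$\Omega^{1/2}X=\Gamma+\Omega^{1/2}\theta\,(m\iota-G^\intercal\theta)^\intercal$$

is a rank-one perturbation of $\Gamma$. By Cramer's rule and the interlacing of singular values,

$$J(X)\le\sqrt k\,\mathcal S_{k-1}(X^\intercal\Omega X)\le\sqrt k\,\big\{\mathcal S_{k-1}(\Gamma^\intercal\Gamma)+\|\Omega^{1/2}X\|^2\mathcal S_{k-2}(\Gamma^\intercal\Gamma)\big\}.$$

The component of $G^\intercal\theta$ along $e$ is $m\iota^\intercal e-\nu$. Given $a$ and $g$, its other $k-1$ components are independent standard normals. Since $\operatorname{Tr}\Omega\le s^K$, the norm $\|\Omega^{1/2}X\|$ is bounded on $\mathcal N_{t,y}$ by a moderate variable.

The determinant of a standard Gaussian $j\times j$ matrix has fourth moment $j!(j+2)!/2$. The Cauchy–Binet formula in the eigenbasis of $\Omega$ and Minkowski's inequality then give

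$$\big(\mathrm E\,\mathcal S_j(\Gamma^\intercal\Gamma)^2\big)^{1/2}\le\binom kj(j+2)!\,\mathcal S_j(\Omega).$$

For $j\in\{k-2,k-1\}$, this is at most $s^{O(1)}(k-1)!\,\mathcal S_j(\Omega)$.

*Step 4: The range of $t$.* Apply Hölder's inequality with exponents $2,4,4$ to $\mathcal S_j(\Gamma^\intercal\Gamma)$, the product of the moderate factors, and the indicator of $\mathcal N_{t,y}$. Using (A.10), the right side of Theorem 2 is at most

$$s^{O(1)}\sum_{j=k-2}^{k-1}\iint(t\vee t^{-1})^{O(1)}\,\varpi_j(t)\,\mathrm P(\mathcal N_{t,y})^{1/4}\,\frac{dy}{(1+y)^2}\,dt,\qquad \varpi_j(t)=\frac{t^j\mathcal S_j(\Omega)}{\det(\mathbb I+t\Omega)}.$$

We have $\varpi_j\le1$, because $\sum_{j\ge0}\varpi_j=1$. Moreover, the derivative of $\log\varpi_j$ with respect to $\log t$ is $j-d(t)$. By (A.2), there is $c>0$ such that

$$\varpi_j(t)\le\Big(\frac{1+\delta/2}t\Big)^{c\delta s}\ \text{ for }t\ge1+\delta,\qquad\varpi_j(t)\le\Big(\frac t{1-\delta/2}\Big)^{c\delta s}\ \text{ for }t\le1-\delta.$$

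Since $\delta^2s=s^{2\varepsilon}$, the part of the integral with $|t-1|>\delta$ is negligible. The remaining part gives the stated bound. □
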